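# Homeomorphic Lagrangian Methods without Smoothing: Optimal Rates on Every Convex Body and the Failure of Exact Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeomorphic methods optimize over a convex body by running projected gradient descent on a ball and mapping the iterates back through the gauge mapping. Their theory requires a map with a Lipschitz Jacobian, and the gauge mapping has one only when the body is itself a ball. We ask what these methods do with the exact, unsmoothed map. For smooth convex objectives, we prove that the unmodified method converges on **every** convex body at the dimension-free rate $\mathcal O(\epsilon^{-2})$, although the transformed objective need not be smooth or weakly convex. The rate is **optimal** among deterministic methods that access the body through its gauge. For small $\epsilon$, so is the dependence on the eccentricity of the body. With linear equality constraints, a corrected proximal augmented Lagrangian method attains $\widetilde{\mathcal O}(\epsilon^{-2})$. Smoothness of the penalty is essential. For **every** polytope of dimension at least two and every center, there is a linear program whose exact penalty makes the method converge to a non-optimal interior point from an open set of starting points.

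## 1 Introduction

Projecting onto a convex set $\mathcal C$ is often much harder than finding where a ray leaves it. Hom-PGD (Liu et al., 2025) exploits this. It writes $x=\Psi(z)$, where the gauge mapping $\Psi$ stretches the unit ball radially onto $\mathcal C$, and takes projected gradient steps in $z$. Hom-PALM (Anonymous, 2027) adds an augmented Lagrangian for equality constraints.

The rates of both methods are proved for maps with a nonsingular Lipschitz Jacobian. No such map sends a ball onto a polytope of dimension at least two. Moreover, the gauge mapping is positively homogeneous, so it is differentiable at the center only if it is linear, which forces $\mathcal C$ to be a ball. Anonymous (2027) acknowledges this gap and proposes smoothing the map, which introduces an approximation error.

General nonsmooth theory does not close the gap. The transformed objective has both convex and concave creases, so the rates for weakly convex hidden-convex problems (Fatkhullin et al., 2023) do not apply. For tame data, only asymptotic Clarke stationarity follows (Davis et al., 2020). Appendix A discusses further work. This leaves a basic question: *Do homeomorphic methods work with the exact gauge mapping, and does it matter how the equalities are penalized?*

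We answer both parts.

▷ **Smooth objectives need no smoothing of the map.** Hom-PGD has complexity $\mathcal O(\epsilon^{-2})$ on every convex body (Theorem 1), which matches a lower bound (Proposition 4.2).

▷ **Augmented Lagrangians work.** With one correction to the proximal center, Hom-PALM has total complexity $\widetilde{\mathcal O}(\epsilon^{-2})$ (Theorem 2).

▷ **Exact penalties can fail.** Any edge of $\mathcal C$, however blunt, can trap the iterates on a convex problem (Theorem 3).

**Table 1:** Guarantees for convex problems after reparameterization.

| Reference | Requirement | Equalities | Guarantee |
|---|---|---|---|
| Liu et al. (2025) | smooth map, non-degenerate minimizer | none | $\mathcal O(\epsilon^{-1})$ |
| Anonymous (2027) | smooth map | linear | $\widetilde{\mathcal O}(\epsilon^{-1})$ |
| Fatkhullin et al. (2023) | $f\circ\Psi$ weakly convex | none | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
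| **Theorem 1** | exact gauge, any body | none | $\mathcal O(\epsilon^{-2})$, optimal |
| **Theorem 2** | exact gauge, any body | augmented Lagrangian | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| **Theorem 3** | exact gauge, any polytope | exact penalty | can converge to a wrong point |

## 2 Problem Statement and Gauge Reparameterization

We study
$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal C,\quad Ax=b. \tag{P}$$
Here $f$ is convex on $\mathbb R^n$, and $\mathcal C$ is compact and convex with the origin in its interior. Let $\mathcal B$ be the Euclidean unit ball. We scale $x$ so that
$$\kappa^{-1}\mathcal B\subseteq\mathcal C\subseteq\mathcal B .$$
The gauge $\gamma(x)=\inf\{t>0:x\in t\mathcal C\}$ is then convex and $\kappa$-Lipschitz. The gauge mapping (Tabas & Zhang, 2022) is
$$\Psi(z)=\frac{\|z\|}{\gamma(z)}\,z,\qquad\Psi(0)=0,$$
and the transformed objective is $h=f\circ\Psi$.

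For $z\ne0$ and any subgradient $\nu\in\partial\gamma(z)$, we write
$$s=\|z\|,\quad u=z/s,\quad \rho=1/\gamma(u),\quad x=\Psi(z)=\rho z,\quad g=\nabla f(x).$$
The chain rule gives the direction
$$d=\rho p-\lambda u,\qquad\text{where}\quad \lambda=-\langle g,\Psi(u)\rangle,\quad p=g+\lambda\nu. \tag{1}$$
It equals $\nabla h(z)$ wherever $\gamma$ is differentiable. Since $\langle\nu,u\rangle=1/\rho$, we have $p\perp u$. Thus $\lambda$ is the outward radial speed, and $p$ is a Lagrangian gradient with multiplier $\lambda$. Subscripts denote these quantities at an iterate. We set $d=0$ at $z=0$.

## 3 Homeomorphic Methods with the Exact Gauge Mapping

### 3.1 Inner Solver

> **Algorithm 1** Hom-PGD (Liu et al., 2025)
>
> **Input:** $x_0\in\mathcal C$ (by default $-\nabla f(0)/\kappa$) and a step size $\alpha$.
>
> Set $z_0=\Psi^{-1}(x_0)$ and iterate $z_{k+1}=\Pi_{\mathcal B}(z_k-\alpha d_k)$.

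### 3.2 Outer Updates

We use the proximal method of multipliers with the homeomorphic proximal term of Anonymous (2027). The change is a correction $v$ to the proximal center, read off from the displacement of the inner iterates on the sphere.

> **Algorithm 2** Hom-PALM with corrected centers
>
> **Input:** $N,T_1,\alpha,\Lambda$. Set $c_0=0$, $\eta_0=0$ and $T_2=T_1+\lceil1/\alpha\rceil$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Let $Q_k(x)=f(x)+\langle\eta_k,Ax-b\rangle+\frac12\|Ax-b\|^2+\frac12\|x-c_k\|^2$.
> 2. Run $T_2$ steps of Algorithm 1 on $Q_k/\Lambda$ from the default start.
> 3. If $s_j=1$ and $\lambda_j\ge0$ for all $T_1\le j<T_2$, set
> $$\beta_j=\frac{\alpha\rho_j}{1+\alpha\lambda_j},\qquad \bar x_k=\frac{\sum\beta_jx_j}{\sum\beta_j},\qquad v=\frac{\Lambda(z_{T_1}-z_{T_2})}{\sum\beta_j},$$
> with sums over these $j$. Otherwise set $\bar x_k=x_{T_2}$ and $v=0$.
> 4. Set $c_{k+1}=\bar x_k-v$ and $\eta_{k+1}=\eta_k+A\bar x_k-b$.
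>
> **Output:** $\hat x=\frac1N\sum_k\bar x_k$.

## 4 Theoretical Guarantees and Complexity

**Assumption 1.** The gradient $\nabla f$ is $1$-Lipschitz on $\mathbb R^n$. The vector $g^\circ=\nabla f(0)$ satisfies $0<\|g^\circ\|\le1$, and $f(x_0)\le f(0)-\|g^\circ\|^2/(2\kappa)$.

This is a normalization. Any smooth convex $f$ and any start with $f(x_0)<f(0)$ satisfy it after $f$ is multiplied by a small constant. The last condition is automatic for the default start. If $g^\circ=0$, the center already minimizes $f$.

### 4.1 Landscape Analysis

The following expansion describes all the nonsmoothness of $h$ away from the center.

**Proposition 4.1 (Signed expansion).** *For all $z\neq 0$ and all $w$, there is $\zeta\in[0,2\kappa\|w-z\|]$ such that*
$$\big|\langle g,\Psi(w)-\Psi(z)\rangle-\langle d,w-z\rangle-\lambda\zeta\big|\le\frac{3\kappa^2\|g\|}{s}\|w-z\|^2 .$$

So $h$ has a quadratic lower model where $\lambda\ge0$ and a quadratic upper model where $\lambda\le0$. Although $d$ is discontinuous, the scalar $\lambda$ that selects the model is locally Lipschitz.

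### 4.2 Convergence Analysis

#### 4.2.1 Smooth Objectives

First suppose there are no equalities. Fix a minimizer $x^*$ of $f$ over $\mathcal C$, with value $f^*$, and put
$$G_*=\|\nabla f(x^*)\|,\qquad\lambda_*=-\langle\nabla f(x^*),x^*\rangle,\qquad K=2\cdot10^{17}\kappa^{15}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies the following for every convex body and every choice of subgradients $\nu_k$.*

*(i) If $\alpha\le1/K$, then for all $T\ge1$,*
$$\min_{k\le T}f(x_k)-f^*\le K\Big(\alpha+\frac1{\alpha T}\Big).$$

*(ii) If $0<\epsilon\le\lambda_*^4/K$ and $\alpha=\epsilon/(8\kappa^2\lambda_*^2)$, then an $\epsilon$-optimal iterate occurs within $\lceil320\,(\kappa G_*/\epsilon)^2\rceil$ steps.*

*(iii) If $f$ is $\mu$-strongly convex and $\alpha\le\mu/K$, then for all $k$,*
$$\|x_k-x^*\|^2\le\frac7\mu\exp\Big(-\frac{\mu\alpha k}{2048\kappa^2}\Big)+\frac{K\alpha G_*^2}{\mu^2}.$$

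**Proposition 4.2 (Lower bound).** *Let $\kappa\ge5$ and $n=T+2$. Consider a deterministic method that knows $f$, makes $T$ queries for a value and a subgradient of $\gamma$, and returns a point of $\mathcal C$. For some body $\mathcal C$ and some linear $f$ with unit gradient, its error is at least $\min\{1/4,\ \kappa/(16\sqrt{T+1})\}$.*

**Remarks.** **(a)** By scaling $f$, Proposition 4.2 matches part (ii) up to an absolute constant. The large constant $K$ only limits the range of $\epsilon$ there. **(b)** The proposition also shows that the $\widetilde{\mathcal O}(\epsilon^{-1})$ rate for smooth maps cannot hold on general bodies with constants depending only on $\kappa$. **(c)** If $G_*=0$, part (iii) gives linear convergence with a constant step.

**Proof novelty.** When $\lambda\ge0$, a step may increase $h$, but it decreases the Moreau envelope of $h$ up to a small error. When $\lambda<0$, a step decreases $h$ but may increase the envelope. Since $\lambda$ varies slowly, a negative value forces a long run of true descent, and this run pays for the gap between $h$ and its envelope. The envelope argument alone leaves an error of order $\sqrt\alpha$, which gives only $\epsilon^{-3}$. We then show that the iterates lock onto the sphere, where a linear potential reduces the error to order $\alpha$.

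#### 4.2.2 Augmented Lagrangians

**Theorem 2.** *Let $\nabla f$ be $1$-Lipschitz, $\|\nabla f(0)\|\le1$ and $\|A\|\le1$. Suppose (P) has a solution $x^*$ with a Lagrange multiplier $\eta^*$ for the equalities, and let $H\ge\max\{1,\|\eta^*\|\}$. With the parameters in Appendix C.3, Algorithm 2 returns $\hat x\in\mathcal C$ with*
$$|f(\hat x)-f(x^*)|\le\frac{4H^2}N,\qquad\|A\hat x-b\|\le\frac{4H}N .$$
*It uses at most $\mathrm{poly}(\kappa,H)\,N^2\log(2N)$ steps of Algorithm 1 in total.*

**Remark.** Proposition 4.2, with $A=0$, shows that the resulting dependence on $\epsilon$ is optimal up to the logarithm. The inner solves locate their minimizers only to distance $\mathcal O(\sqrt\alpha)$. The correction $v$ makes this error enter the outer loop quadratically.

#### 4.2.3 Exact Penalties

One could try to avoid the outer loop by adding a norm of $Ax-b$ to $f$ and using a subgradient $g$ in (1). In the original coordinates, exact penalization is sound. Through the gauge mapping, it can fail.

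We say that $\mathcal C$ has an *edge* at $x^e\in\partial\mathcal C$ if $\gamma=\max\{\gamma_1,\gamma_2\}$ on an open cone around $x^e$, where the $\gamma_i$ are $C^1$ and positively homogeneous, $\gamma_1(x^e)=\gamma_2(x^e)$, and $\nabla\gamma_1(x^e)\ne\nabla\gamma_2(x^e)$. Every polytope of dimension at least two has an edge, for every choice of center.

**Theorem 3.** *Suppose $\mathcal C$ has an edge at $x^e$. There are an instance of (P) with affine $f$, a norm $\|\cdot\|_\diamond$, a nonempty open set $U\subset\mathcal B$, and constants $c,C>0$ with the following properties.*

*(i) The minimizers of $F=f+\|A\cdot-b\|_\diamond$ over $\mathcal C$ are exactly the solutions of (P). The point $\bar x=x^e/2$ is not one of them.*

*(ii) Run Algorithm 1 on $F$ from any $z_0\in U$, with the convention $\operatorname{sign}(0)=1$ and any step sizes satisfying*
$$\alpha_0\le c,\qquad(1-c)\alpha_k\le\alpha_{k+1}\le\alpha_k,\qquad\sum_k\alpha_k=\infty.$$
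*Then $\limsup_k\|x_k-\bar x\|\le C\lim_k\alpha_k$. This remains true if each $d_k$ is perturbed by an arbitrary vector of norm at most $c$.*

**Remarks.** **(a)** In particular, $x_k\to\bar x$ for $\alpha_k=(k+k_0)^{-1/2}$ with $k_0$ large. **(b)** Since $F$ is convex and $\Psi$ is a homeomorphism, every local minimum of $F\circ\Psi$ is global. The trap comes from the discrete dynamics. The iterates zigzag across the equality constraint. At the crease of $\Psi$, the inward and outward steps use different faces of $\mathcal C$, and their sum points backward.

### 4.3 Complexity Analysis

A step of Algorithm 1 uses one objective gradient, one value and subgradient of $\gamma$, and $\mathcal O(n)$ further operations. Inside Algorithm 2, it also multiplies once by $A$ and once by $A^\top$. No iteration bound depends on $n$, the number of inequalities, or the curvature of $\partial\mathcal C$, except through $\kappa$.

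## 5 Limitations

We have not optimized $K$, and the step sizes it prescribes are too small for practice. The sharp bound in Theorem 1(ii) uses a step tuned to $\lambda_*$. Optimality refers to deterministic methods with a gauge oracle in high dimension, and methods that access the individual inequalities can be faster. We assume exact oracles in the upper bounds, do not treat nonlinear equalities, and report no experiments.

## A Related Work

**Radial reparameterizations.** The closest works are Liu et al. (2025) and Anonymous (2027). Schneider & Kuhn (2026) study another nonsmooth radial homeomorphism. Their algorithmic guarantee in the nonsmooth regime is Clarke stationarity, via Davis et al. (2020). We know of no earlier rate for gradient descent through the exact gauge mapping on a general body.

**Convex reformulations by gauges.** Renegar (2016), Grimmer (2018) and Mhammedi (2022) obtain $\epsilon^{-2}$ rates from similar oracles, using different algorithms that work on convex surrogates. Our contribution is that descent on the nonconvex function $f\circ\Psi$ attains the optimal rate for smooth $f$ and can fail for nonsmooth $f$.

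**Traps for subgradient methods.** Li (2026) and Li & Hu (2026) construct nonregular functions on which stochastic subgradient descent converges to a Clarke critical point that is not a local minimizer. Theorem 3 shows that a trap of this kind arises from a convex problem, needs no noise, and is created by the gauge mapping of every polytope.

**Borrowed techniques.** The Moreau envelope as a potential is due to Davis & Drusvyatskiy (2019), and its use under hidden convexity to Fatkhullin et al. (2023). The outer loop is that of Rockafellar (1976). Correcting a proximal center by a residual is the idea of Solodov & Svaiter (1999); see also Eckstein & Silva (2013). Proposition 4.2 adapts the resisting oracle of Nemirovski & Yudin (1983).

## B Properties of the Gauge Mapping

**Lemma B.1.** *Both $\Psi$ and $\Psi^{-1}$ are $2\kappa$-Lipschitz. Moreover,*
$$|\lambda|\le\|g\|,\qquad\|p\|\le2\kappa\|g\|,\qquad\frac{\|g\|}{2\kappa}\le\|d\|\le3\kappa\|g\|.$$

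*Proof.* Let $z=su$ and $w=s'u'$ with $u,u'$ unit vectors, and put $\rho'=1/\gamma(u')$. Then $\rho,\rho'\in[1/\kappa,1]$ and
$$\|w-z\|^2=(s-s')^2+ss'\|u-u'\|^2,\qquad|\rho-\rho'|\le\kappa\|u-u'\|. \tag{2}$$
For $s\le s'$, write $\Psi(w)-\Psi(z)=\rho'(w-z)+(\rho'-\rho)z$ and apply (2). The same argument applies to $\Psi^{-1}(su)=\gamma(u)su$. The other bounds follow from $\|\nu\|\le\kappa$, $g=p-\lambda\nu$ and $\|d\|^2=\rho^2\|p\|^2+\lambda^2$. □

*Proof of Proposition 4.1.* By continuity we may assume $w\neq0$. Put
$$\zeta=s'-\langle\nu,\Psi(w)\rangle=\rho'\big(\gamma(w)-\gamma(z)-\langle\nu,w-z\rangle\big)\in[0,2\kappa\|w-z\|].$$
Using $g=p-\lambda\nu$ and $p\perp u$, we get
$$\langle g,\Psi(w)-\Psi(z)\rangle=\rho'\langle p,w\rangle-\lambda(s'-s)+\lambda\zeta,$$
$$\langle d,w-z\rangle=\rho\langle p,w\rangle-\lambda(\langle u,w\rangle-s).$$
The expression to be bounded therefore equals
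$$s'(\rho'-\rho)\langle p,u'-u\rangle-\tfrac12\lambda s'\|u-u'\|^2 .$$
Its absolute value is at most $3\kappa^2\|g\|s'\|u-u'\|^2$. Now apply (2). □

## C Convergence Analysis

### C.1 Envelope Estimates

Let Assumption 1 hold, and let $\mu\in[0,1]$ be a strong convexity modulus of $f$, possibly zero. Set
$$\tau=10^{-5}\kappa^{-5},\quad\ell=10^8\kappa^9,\quad a=\frac1{1024\kappa^2},\quad M=2\cdot10^{13}\kappa^{13},$$
so that $K=10^4\kappa^2M$. Define
$$\delta(z)=h(z)-f^*,\qquad E(z)=\min_{w\in\mathcal B}\Big\{\delta(w)+\frac\ell2\|w-z\|^2\Big\},\qquad\bar E=\delta(0)-\frac{\|g^\circ\|^2}{4\kappa}.$$
Assumption 1 gives $E(z_0)\le\bar E$ and $\delta(0)/2\le\bar E\le\delta(0)\le1$.

Let $g^*=\nabla f(x^*)$. Optimality says $\lambda_*=\max_{y\in\mathcal C}\langle-g^*,y\rangle$. Together with convexity, this gives
$$G_*/\kappa\le\lambda_*\le\min\{G_*,\delta(0)\}. \tag{3}$$
The standard inequality $\delta\ge\langle g^*,x-x^*\rangle+\frac12\|g-g^*\|^2$ for smooth convex functions gives
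$$0\le\langle g^*,x-x^*\rangle\le\delta,\qquad\|g-g^*\|^2\le2\delta. \tag{4}$$

**Lemma C.1.** *Let $z\in\mathcal B$, let $w$ attain $E=E(z)$, and put $D=\ell\|w-z\|$ and $\Gamma=\max\{E^2,\mu E\}$.*

*(i) $E\le\delta\le E+2\kappa^2\|g\|^2/\ell$. Also $\|g\|^2\le4G_*^2+8E$ and $\delta\le2E+10^{-7}\lambda_*^2$.*

*(ii) $\Gamma\le25\kappa^2D^2$, $\ \Gamma\le4\|g\|^2$, and $\mu\|x-x^*\|^2\le4E$.*

*(iii) If $E\le\bar E$, then $z\ne0$ and $\|g\|\le9\kappa s$.*

*Proof.* (i) Taking $w=z$ in the minimum gives $E\le\delta$. Convexity gives $h(w)\ge h(z)-2\kappa\|g\|\|w-z\|$, and minimizing over $\|w-z\|$ gives the upper bound on $\delta$. By (4),
$$\|g\|^2\le2G_*^2+4\delta\le2G_*^2+4E+\tfrac12\|g\|^2,$$
which is the second claim. The third follows by substitution and (3).

(ii) Compare $w$ with $w_t=\Psi^{-1}((1-t)\Psi(w)+tx^*)$. We have $\delta(w_t)\le(1-t)\delta(w)$ and $\|w_t-w\|\le2\kappa t\|\Psi(w)-x^*\|$. Letting $t\downarrow0$ in the optimality of $w$ gives
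$$\delta(w)\le2\kappa D\|\Psi(w)-x^*\|.$$
Hence $E\le4\kappa D+D\le5\kappa D$. Since $\mu\|\Psi(w)-x^*\|^2\le2\delta(w)$, we also get $\mu\delta(w)\le8\kappa^2D^2$, so $\mu E\le9\kappa^2D^2$.

Next, $\delta\le\langle g,x-x^*\rangle-\frac\mu2\|x-x^*\|^2$ gives $\delta\le2\|g\|$ and $2\mu\delta\le\|g\|^2$. Finally,
$$\mu\|x-x^*\|^2\le4\delta(w)+8\kappa^2\|w-z\|^2\le4E.$$

(iii) From $h(w)\ge f(0)-\|g^\circ\|(s+\|w-z\|)$ we get $E\ge\delta(0)-\|g^\circ\|s-\|g^\circ\|^2/(2\ell)$. So $s\ge\|g^\circ\|/(8\kappa)$, and $\|g\|\le\|g^\circ\|+s\le9\kappa s$. □

We split the iterations into consecutive *rounds*. A round starting at $k$ has length $m=1$ if $\lambda_k\ge0$, and length $m=\lceil\tau/\alpha\rceil$ otherwise.

**Lemma C.2.** *Let $\alpha\le\tau$, and let a round start at $k$ with $E=E(z_k)\le\bar E$. Then $h(z_j)\le h(z_k)$ for $k\le j<k+m$, and*
$$E(z_{k+m})\le E-am\alpha\Big[\Gamma-\frac{M\alpha}4(G_*^2+E)\Big]. \tag{5}$$

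*Proof.* **Case $\lambda_k\ge0$.** Let $w$ attain $E$. Proposition 4.1, convexity and Lemma C.1(iii) give
$$\langle d_k,w-z_k\rangle\le h(w)-h(z_k)+27\kappa^3\|w-z_k\|^2\le-\tfrac\ell4\|w-z_k\|^2 .$$
Use $w$ as a candidate for $E(z_{k+1})$. Since projection is nonexpansive,
$$E(z_{k+1})\le E-\tfrac14\alpha D^2+\tfrac12\alpha^2\ell\|d_k\|^2 .$$
Here $D^2/4\ge a\Gamma$, and $\frac12\ell\|d_k\|^2\le36\kappa^2\ell(G_*^2+E)$. As $36\kappa^2\ell\le aM/4$, (5) follows.

**Case $\lambda_k<0$.** Let $G=\|g_k\|\le9\kappa s_k$, and note that $\tau\le m\alpha\le2\tau$. By Lemma B.1 and induction on $j\in[k,k+m]$,
$$\|z_j-z_k\|\le12\kappa\tau G\le108\kappa^2\tau s_k\le s_k/2,\qquad\|g_j-g_k\|\le24\kappa^2\tau G\le G/2 .$$
Thus $\|g_j\|\le27\kappa s_j$ and $\|d_j\|\ge G/(4\kappa)$. By (2), $\|u_j-u_k\|\le216\kappa^2\tau$. Therefore
$$\lambda_j\le\lambda_k+\|g_j-g_k\|+2\kappa G\|u_j-u_k\|\le456\kappa^3\tau G\le\frac{\|d_j\|}{16\kappa}.$$
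Since $\|g_j\|\le2$, we have $\|d_j\|\le6\kappa$, and so
$$\|z_j-\alpha d_j\|^2=s_j^2+2\alpha\lambda_js_j+\alpha^2\|d_j\|^2\le1+\alpha\|d_j\|.$$
The projection therefore moves this point by at most $\alpha\|d_j\|/2$. Hence $\xi=z_{j+1}-z_j$ has $\|\xi\|\ge\alpha\|d_j\|/2$. The projection inequality also gives $\langle d_j,\xi\rangle\le-\|\xi\|^2/\alpha$. By smoothness of $f$ and Proposition 4.1,
$$h(z_{j+1})-h(z_j)\le-\frac{\|\xi\|^2}\alpha+\frac{\|d_j\|\|\xi\|}8+83\kappa^3\|\xi\|^2\le-\frac{\|\xi\|^2}{2\alpha}\le-\frac{\alpha G^2}{128\kappa^2}.$$
Sum over the round. Using Lemma C.1(i) and $2\kappa^2/\ell\le\tau/(256\kappa^2)$,
$$E(z_{k+m})\le E+\frac{2\kappa^2G^2}\ell-\frac{m\alpha G^2}{128\kappa^2}\le E-\frac{m\alpha G^2}{256\kappa^2}\le E-am\alpha\Gamma.\qquad\square$$

**Lemma C.3 (Locking onto the sphere).** *Let $\lambda_*>0$. Suppose a round starts at $k_1$, and $E\le\lambda_*^2/100$ at every round start from $k_1$ on. Then for all $k\ge k_1+1/\alpha$,*
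$$s_k=1,\qquad\lambda_k>0,\qquad\rho_k\ge\frac{2\lambda_*}{5G_*},\qquad\|p_k\|\le\frac52\kappa\lambda_* .$$

*Proof.* At such a round start, Lemma C.1(i) gives $\delta\le\lambda_*^2/32$. By (4), $\|g-g^*\|\le\lambda_*/4$ and
$$\lambda_*-\delta\le s\langle-g^*,\Psi(u)\rangle\le s\lambda_* .$$
It follows that $1-s\le\lambda_*/32$, $\ \lambda\in[\lambda_*/2,5\lambda_*/4]$ and $\|g\|\le5G_*/4$. The bounds on $\rho\ge\lambda/\|g\|$ and $\|p\|\le\|g\|+\kappa\lambda$ follow, using (3).

Since $\lambda>0$, every $k\ge k_1$ starts a round. Finally, $\|z-\alpha d\|\ge s+\alpha\lambda$ gives $s_{k+1}\ge\min\{1,s_k+\alpha\lambda_*/2\}$. □

**Lemma C.4 (Linear potential).** *Suppose $\alpha\le\tau$, $s_k=1$ and $\lambda_k\ge0$. Let $\beta_k=\alpha\rho_k/(1+\alpha\lambda_k)\in[\alpha\rho_k/2,\alpha]$. For all $y\in\mathcal C$,*
$$\beta_k\langle g_k,x_k-y\rangle\le\langle z_{k+1}-z_k,y\rangle+\tfrac12\beta_k^2\|p_k\|^2 .$$

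*Proof.* Since $\langle g_k,x_k\rangle=-\lambda_k$ and $\langle\nu_k,y\rangle\le1$, we have $\langle g_k,x_k-y\rangle\le-\langle p_k,y\rangle$. The point $z_{k+1}$ is the normalization of $z_k-\beta_kp_k$. As $p_k\perp z_k$, these two points differ by at most $\beta_k^2\|p_k\|^2/2$. Now use $\|y\|\le1$. □

### C.2 Proof of Theorem 1

**(i).** Put $B=\alpha+1/(\alpha T)$. If $\alpha T\le K$ or $\delta(0)<2M\alpha$, then $x_0$ already satisfies the claim. So assume $\alpha T\ge K$ and $\delta(0)\ge2M\alpha$, and let
$$\varphi=\max\{M\alpha,\sqrt{M\alpha}\,G_*\}.$$
By (3), $\sqrt{M\alpha}\,G_*\le\sqrt{K\alpha}\,\lambda_*/100$. Hence $\varphi\le\delta(0)/2\le\bar E$.

Replace $\Gamma$ by $E^2$ in (5). The right side is then increasing in $E\in[0,1]$, and it is at most $E-am\alpha E^2/2$ when $E\ge\varphi$. Thus $E\le\bar E$ persists from round to round, and so does $E\le\varphi$ once it holds. Until then, $1/E$ grows by at least $am\alpha/2$ per round. At every round start $k\ge1$,
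$$E(z_k)\le\max\{\varphi,\ 2/(a\alpha k)\}. \tag{6}$$

Suppose first that $\lambda_*^2<K\max\{\alpha,1/(\alpha T)\}$. Some round starts at $k\in[T/2,T]$. There (6) gives $E\le KB/100$, and Lemma C.1(i) gives $\delta\le KB$.

Suppose instead that
$$\lambda_*^2\ge K\max\{\alpha,1/(\alpha T)\}. \tag{7}$$
Then (6) gives $E\le\lambda_*^2/100$ at all round starts $k\ge T/8$. Since $1/\alpha\le T/K$, the conclusions of Lemma C.3 hold for $k\ge\lfloor T/2\rfloor$. Sum Lemma C.4 with $y=x^*$ over $\lfloor T/2\rfloor\le k<T$. The linear terms telescope to at most $2$, and $\sum\beta_k\ge\alpha T\lambda_*/(10G_*)$. Hence
$$\min_{k\le T}\delta(z_k)\le\frac{20G_*}{\lambda_*\alpha T}+4\kappa^2\lambda_*^2\alpha. \tag{8}$$
By (3), this is at most $KB$.

**(ii).** The stated parameters give $K\alpha\le\lambda_*^2$ and $\alpha T\ge40/\epsilon$, so (7) holds. By (3), condition (7) implies the other conditions used to derive (8). Each term of (8) is at most $\epsilon/2$.

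**(iii).** Now put $\varphi=M\alpha G_*^2/\mu\le10^{-4}\lambda_*^2\le\bar E$. Using $\Gamma\ge\mu E$ and $M\alpha\le\mu$ in (5) gives
$$E(z_{k+m})\le(1-a\mu m\alpha/2)E+(a\mu m\alpha/2)\varphi.$$
Thus $E\le\bar E$ persists, and at every round start
$$E(z_k)\le e^{-a\mu\alpha k/2}+\varphi. \tag{9}$$
At round starts, the claim follows from Lemma C.1(ii).

Any other index $j$ lies in a round whose start $k$ has $\lambda_k<0$. The proof of Lemma C.3 shows that then $E(z_k)\ge\lambda_*^2/100$. Hence
$$\mu\|x_j-x^*\|^2\le2\delta(z_j)\le2\delta(z_k)\le6E(z_k).$$
Since $\alpha(j-k)\le2\tau$, (9) gives the claim. □

### C.3 Proof of Theorem 2

Take $\Lambda=8H$, $\mu=1/\Lambda$, $\alpha\le\mu/K$ and $T_1=\lceil12\log(1/\alpha)/(a\mu\alpha)\rceil$. In this subsection, $\mathcal O(\cdot)$ hides factors polynomial in $\kappa$ and $H$.

**Inner certificate.** Suppose $\|c_k\|,\|\eta_k\|\le3H$, and let $q=Q_k-f$. We claim that for some $C=\mathcal O(1)$ and all $y\in\mathcal C$,
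$$f(\bar x_k)-f(y)+\langle\nabla q(\bar x_k)-v,\ \bar x_k-y\rangle\le C\alpha,\qquad\|v\|^2\le C\alpha. \tag{10}$$

If $\nabla Q_k(0)=0$, then $\bar x_k=v=0$ and (10) follows from convexity. Otherwise, since $\|b\|\le1$, the function $Q_k/\Lambda$ satisfies Assumption 1 and is $\mu$-strongly convex. Let $\tilde x$ be its minimizer over $\mathcal C$, and let $\lambda_*$ and $G_*$ refer to it. By Theorem 1(iii),
$$\|x_j-\tilde x\|^2=\mathcal O(\alpha^2+\alpha G_*^2)\qquad(j\ge T_1). \tag{11}$$

*Suppose the test in Step 3 fails.* If $\lambda_*\ge\alpha$, then (9) gives $E\le\alpha^3+10^{-4}\lambda_*^2\le\lambda_*^2/100$ at all round starts after $T_1/2$. Lemma C.3 would then make the test succeed. So $\lambda_*<\alpha$, and (3) and (11) give $\|\bar x_k-\tilde x\|=\mathcal O(\alpha)$. Since $\langle\nabla Q_k(\tilde x),\tilde x-y\rangle\le0$, we get $\langle\nabla Q_k(\bar x_k),\bar x_k-y\rangle\le\mathcal O(\alpha)$. This implies (10) with $v=0$.

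*Suppose the test succeeds.* The function $x\mapsto f(x)-f(y)+\langle\nabla q(x),x-y\rangle$ is at most $\langle\nabla Q_k(x),x-y\rangle$. It is convex because $q$ is a convex quadratic. Lemma C.4 and Jensen's inequality give
$$f(\bar x_k)-f(y)+\langle\nabla q(\bar x_k),\bar x_k-y\rangle\le-\langle v,y\rangle+\mathcal O(\alpha).$$
We have $\sum\beta_j\ge1/(2\kappa)$, so (11) shows that $\|v\|$ and $\|\bar x_k-x_{T_1}\|$ are $\mathcal O(\sqrt\alpha)$. Also $\langle v,x_{T_1}\rangle\ge0$, since $x_{T_1}$ is a positive multiple of the unit vector $z_{T_1}$ and $\|z_{T_2}\|\le1$. Hence $-\langle v,\bar x_k\rangle\le\mathcal O(\alpha)$, which proves (10).

**Outer loop.** Fix $\alpha=\min\{\mu/K,1/(2CN)\}$. Step 4 gives $\nabla q(\bar x_k)-v=A^\top\eta_{k+1}+c_{k+1}-c_k$. With $y=x^*$, (10) becomes
$$f(\bar x_k)-f(x^*)+\langle\eta_{k+1},A\bar x_k-b\rangle\le\langle c_k-c_{k+1},c_{k+1}-x^*+v\rangle+C\alpha.$$
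The inner product on the right is at most $\frac12\|c_k-x^*\|^2-\frac12\|c_{k+1}-x^*\|^2+\frac12\|v\|^2$. For any $\eta$, we also have
$$\langle\eta-\eta_{k+1},A\bar x_k-b\rangle\le\tfrac12\|\eta_k-\eta\|^2-\tfrac12\|\eta_{k+1}-\eta\|^2.$$
With $V_k(\eta)=\frac12\|c_k-x^*\|^2+\frac12\|\eta_k-\eta\|^2$, these add up to
$$f(\bar x_k)-f(x^*)+\langle\eta,A\bar x_k-b\rangle\le V_k(\eta)-V_{k+1}(\eta)+1/N. \tag{12}$$

For $\eta=\eta^*$ the left side is nonnegative. By induction, $V_k(\eta^*)\le V_0(\eta^*)+1\le2H^2$ for all $k\le N$. This justifies the hypothesis $\|c_k\|,\|\eta_k\|\le3H$.

Now average (12) over $k$ and maximize over $\|\eta\|\le2H$:
$$f(\hat x)-f(x^*)+2H\|A\hat x-b\|\le4H^2/N.$$
Together with $f(\hat x)-f(x^*)\ge-H\|A\hat x-b\|$, this gives both bounds. The total number of inner steps is $NT_2$. □

### C.4 Proof of Proposition 4.2

Write $x=(t,y)\in\mathbb R\times\mathbb R^{T+1}$ and $f(x)=-t$. For signs $\sigma_i\in\{\pm1\}$, let
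$$\gamma(t,y)=\max\Big\{2|t|,\ 2\|y\|,\ 4t+\frac\kappa2\max_i\sigma_iy_i\Big\}.$$
Then $\|x\|\le\gamma(x)\le\kappa\|x\|$, so $\mathcal C=\{\gamma\le1\}$ is admissible.

At each query, choose the unused index $i$ with the largest $|y_i|$, and fix $\sigma_i$ so that $\sigma_iy_i=|y_i|$. For every completion of the signs, the inner maximum is attained at a used index. So the value and a subgradient can be returned consistently.

Treat the output as query number $T+1$. It then has $\max_i\sigma_iy_i\ge0$, so feasibility forces $t\le1/4$. However, $\mathcal C$ contains the point with $y=-\sigma/(2\sqrt{T+1})$ and $t=1/4+\min\{1/4,\kappa/(16\sqrt{T+1})\}$. □

## D Failure of Exact Penalties

We prove Theorem 3. The notation introduced here is local to this appendix.

### D.1 The Instance

Let $\bar\rho=\|x^e\|$, $\bar u=x^e/\bar\rho$ and $\bar z=\bar u/2$, so that $\Psi(\bar z)=\bar x$. By Euler's identity,
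$$\bar\rho\nabla\gamma_1(x^e)=\bar u+w,\qquad\bar\rho\nabla\gamma_2(x^e)=\bar u+w+\theta e,$$
where $w,e\perp\bar u$, $\|e\|=1$ and $\theta>0$. Let $P$ be the orthogonal projector onto $\{\bar u,e\}^\perp$. For a small $\omega>0$, define
$$y(x)=\frac{\langle\bar u+w-e,\ x-\bar x\rangle}{\bar\rho},\qquad f(x)=y(x)-\frac{\omega\langle e,x\rangle}{\bar\rho},$$
$$F(x)=f(x)+2|y(x)|+\frac{\|Px\|}{\bar\rho}.$$

The equalities are $y(x)=0$ and $Px=0$. They cut out a chord of $\mathcal C$ through the interior point $\bar x$, with direction $e+(1-\langle w,e\rangle)\bar u$. The function $f$ decreases strictly in this direction, so $\bar x$ is not optimal.

Let $e^*$ be the maximum of $\langle e,x\rangle$ on the chord, and let $R(x)=|y(x)|+\|Px\|/\bar\rho$. Slater's condition provides a multiplier for this maximization. Hence $\langle e,x\rangle\le e^*+C_1R(x)$ on $\mathcal C$, with $C_1>0$ independent of $\omega$. It follows that
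$$F\ge(1-\omega C_1/\bar\rho)R-\omega e^*/\bar\rho .$$
This proves (i) whenever $\omega<\bar\rho/C_1$.

### D.2 Local Dynamics

Introduce the coordinates
$$W=\langle\bar u+e,z-\bar z\rangle,\qquad Y=y(\Psi(z)),\qquad\pi=\bar\rho(\gamma_2-\gamma_1)(z)/\theta .$$
The function $\pi$ is $C^1$, with $\pi(\bar z)=0$ and $\nabla\pi(\bar z)=e$.

The method uses $\nu=(1-\chi)\nabla\gamma_1+\chi\nabla\gamma_2$ with $\chi\in[0,1]$, where $\chi=0$ if $\pi<0$ and $\chi=1$ if $\pi>0$. It uses
$$\bar\rho g=q(\bar u+w-e)-\omega e+m,$$
where $q=3$ if $Y\ge0$, $q=-1$ if $Y<0$, and $m$ is a subgradient of $\|P\cdot\|$ at $z$.

Fix a tolerance $\sigma>0$. By (1) and continuity, on a small ball around $\bar z$ we have
$$\big\|d-\big(q\bar u-(q(1+\theta\chi)+\omega)e+m\big)\big\|\le\sigma, \tag{13}$$
even after $d$ is perturbed by a vector of norm at most $\sigma/2$. The same computation shows that the two smooth branches of $Y$ have gradients $\bar u-e$ and $\bar u-(1+\theta)e$ at $\bar z$. After shrinking the ball, the functions
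$$Y-(W-2\pi-\theta\pi^+)\qquad\text{and}\qquad\pi-\langle e,z-\bar z\rangle \tag{14}$$
are therefore $\sigma$-Lipschitz, and both vanish at $\bar z$. For small $\sigma$, this gives
$$\|z-\bar z\|\le3(|W|+|Y|+\|Pz\|). \tag{15}$$

The projection is inactive near $\bar z$. By (13) and (14), a step of size $\alpha$ has increments
$$\begin{aligned}\Delta W&=\alpha(q\theta\chi+\omega)+\mathcal O(\sigma\alpha),\\ \Delta\pi&=\alpha(q(1+\theta\chi)+\omega)+\mathcal O(\sigma\alpha),\\ \Delta Y&=-\alpha(q(2+\theta\chi)+\omega)-\theta\Delta(\pi^+)+\mathcal O(\sigma\alpha),\end{aligned}$$
with constants depending only on $\theta$.

We fix the parameters in the following order.

1. Choose an integer $M_0\ge2$, depending only on $\theta$, such that $\|\Delta z\|,|\Delta W|,|\Delta Y|\le M_0\alpha$ whenever $\omega,\sigma\le1$.
2. Put $N=M_0+4$ and $\theta_0=\min\{\theta,1\}/2$. Take $\omega<\min\{\theta_0/(100N),\bar\rho/C_1\}$.
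3. Take $\sigma\le1/(100N)$ so small that each $\mathcal O(\sigma\alpha)$ term is at most $\omega\alpha/2$.
4. Take $r>0$ so that the preceding estimates hold within distance $16r$ of $\bar z$.
5. Put $c=\min\{\sigma/2,\ r/(N+4M_0)\}$.

Call a point *upstream* if $W<0$ and $\|Pz\|\le6|W|$. At such a point, (14) and (15) show that $2\pi+\theta\pi^+$ differs from $W-Y$ by at most $21\sigma(|W|+|Y|)$. Hence
$$Y\ge W/2\ \Longrightarrow\ \pi<0,\qquad\qquad Y\le2W\ \Longrightarrow\ \pi>0. \tag{16}$$
Call a step a *rebound* if $Y<0$ and $\theta\chi\ge\theta_0$. Steps from upstream points obey four rules.

- **(R1)** If $Y\ge0$, then $\chi=0$ and $\Delta\pi>0$, so $\Delta Y\le-6\alpha$. If $Y<0$, then $\Delta\pi<0$, so $\Delta Y\ge1.9\alpha$.
- **(R2)** Always $\Delta W\le2\omega\alpha$. A rebound has $\Delta W\le(2\omega-\theta_0)\alpha$. If $Y\ge W/2$, then $\Delta W\ge\omega\alpha/2$.
- **(R3)** If $Y<0$ and the step is not a rebound, then $\chi<1$ and so $\pi\le0$. Hence $\Delta(\pi^+)=0$ and $\Delta Y\le2.5\alpha$.
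- **(R4)** The next value of $\|Pz\|$ is at most $\max\{\|Pz\|-0.9\alpha,\ 1.1\alpha\}$.

### D.3 Trapping

Within distance $16r$ of $\bar z$, let
$$U=\{-2r<W<-r,\ |Y|<r,\ \|Pz\|<r\}.$$
This set is open and contains $\bar z-\frac34r(\bar u+e)$. Put $t_k=\sum_{j<k}\alpha_j$. We prove by induction that
$$|Y_k|\le\max\{r-t_k/2,\ 2M_0\alpha_k\},\qquad\|Pz_k\|\le\max\{r-t_k/2,\ 2\alpha_k\}, \tag{17}$$
$$-3r\le W_k<-\alpha_k/2, \tag{18}$$
and that $z_k$ is upstream. These hold at $k=0$. Assume they hold before index $k$. By (15), the earlier iterates lie within $15r$ of $\bar z$, so $z_k$ lies within $16r$.

**Proof of (17).** By (R1), each step either reduces $|Y|$ by at least $1.9\alpha$ or ends with $|Y|\le M_0\alpha$. Together with (R4) and $\alpha_k\ge(1-c)\alpha_{k-1}$, this gives (17).

**Lower bound in (18).** We have $|Y_{k-1}|\le r$. If $W_{k-1}\le-2r$, then $W$ increases by (R2). Otherwise $W_k\ge-2r-M_0\alpha_0\ge-3r$.

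**Upper bound in (18).** If $t_k\le3r$, then (R2) gives $W_k\le-r+6\omega r<-r/2$, which suffices.

Now let $t_k>3r$, and suppose for contradiction that $W_k\ge-\alpha_k/2$. Put $j=k-N$ and $\alpha=\alpha_j$. Then $t_j\ge2r$, so $|Y_j|\le2M_0\alpha$. For $j\le i\le k$, we have $\alpha_i\in[0.9\alpha,\alpha]$ and
$$W_i\ge W_k-2\omega N\alpha\ge-\alpha.$$
By (16), any of the steps $j,\dots,k-1$ that starts from $Y\le-2\alpha$ is a rebound.

Suppose none of these steps is a rebound. By (R1), $Y$ becomes negative within $M_0$ steps, and it must then exceed $-2\alpha$. By (R1) and (R3), it enters $[0,2.5\alpha)$ within two more steps. One further step takes it below $2.5\alpha-5.4\alpha<-2\alpha$. This happens by index $j+M_0+3=k-1$ and forces a rebound.

So the window contains a rebound, and (R2) gives
$$W_k\le W_j+2\omega N\alpha-0.9\theta_0\alpha<W_j<-\alpha/2\le-\alpha_k/2,$$
a contradiction. This proves (18).

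**The new point is upstream.** If $t_k\le3r$, then $\|Pz_k\|\le r\le2|W_k|$. Otherwise $\|Pz_k\|\le2\alpha_k\le4|W_k|$. The induction is complete.

**Convergence.** Since $t_k\to\infty$, eventually $|Y_k|\le2M_0\alpha_k$ and $\|Pz_k\|\le2\alpha_k$. From then on, (R2) shows that $W$ increases by at least $\omega\alpha_k/2$ whenever $W_k\le-4M_0\alpha_k$.

As $W_k<0$ and $\sum\alpha_k=\infty$, there are infinitely many $k'$ with $W_{k'}>-4M_0\alpha_{k'}$. After any sufficiently late such $k'$, the value $W$ can decrease only from above $-4M_0\alpha_{k'}$, and by at most $M_0\alpha_{k'}$. So it stays above $-5M_0\alpha_{k'}$. Therefore
$$\limsup_k|W_k|\le5M_0\lim_k\alpha_k.$$
Part (ii) now follows from (15) and Lemma B.1. □
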